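# Second-order optimality conditions with approximate Hessians: a proof by minimizing on a segment

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jeyakumar and Wang proved a second-order necessary condition on the Bouligand tangent cone for $C^1$ programs whose Lagrangian has a regular and locally bounded approximate Hessian map. We give a short proof that replaces their generalized Taylor expansion by the second-derivative test at a minimum point of the Lagrangian on a segment. The proof uses regularity, but neither local boundedness nor continuity of the gradients. The same test yields their necessary condition along feasible directions and their two sufficient conditions.

## 1. Introduction

When the data of a nonlinear program are only once differentiable, second-order conditions need a substitute for the Hessian of the Lagrangian $L$. Hiriart-Urruty, Strodiot and Nguyen [4] introduced one for $C^{1,1}$ data. Jeyakumar and Wang [8], building on [6], treated $C^1$ data by means of compact sets of matrices called approximate Hessians. Their central result [8, Theorem 3.2] concerns a local minimum $a$ that has Kuhn–Tucker multipliers. If the approximate Hessian map of $L$ is regular and locally bounded at $a$, then for each Bouligand tangent direction $u$ to the feasible points satisfying complementarity, some approximate Hessian matrix $M$ at $a$ has $\langle Mu,u\rangle\ge0$. Our purpose is to give a simpler proof of this theorem.

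The proof in [8] rests on a generalized Taylor expansion. To establish it, one constructs an auxiliary function, computes its Dini derivatives in both directions, and treats its maxima and minima separately. Later work [7, 10] allows unbounded approximate Hessians, which we do not consider; as far as we know, it too relies on such expansions. Another standard route to second-order conditions uses a Lipschitz-type bound on the gradient to replace a varying direction by a fixed one, as in the proof of [5, Theorem 6.7]; see [1, 9] for $C^{1,1}$ programs. In the present setting, that route needs a nonsmooth mean-value theorem to obtain the bound, and then an error estimate.

We use neither an expansion nor an estimate. Join $a$ to a nearby feasible point $x$ satisfying complementarity, and minimize $L$ itself on the segment $[a,x]$. Since $L(x)\ge L(a)$, the minimum is attained at some point other than $x$. The slope of $L$ along the segment vanishes there, *even if that point is $a$*, because $\nabla L(a)=0$. The second-derivative test therefore applies, and regularity carries its conclusion back to $a$.

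The ingredients are classical. The second-derivative test is the argument behind [8, Theorem 3.1]. Testing a generalized second derivative at an extremum on a segment goes back to Schwarz's theorem on the second symmetric derivative [11] and is familiar in generalized convexity [2, 3]. An extremum of an auxiliary function also underlies the Taylor expansion in [8]. Our contribution is the observation that, at a Kuhn–Tucker point, a minimum of the unmodified Lagrangian suffices. We have not seen the theorem proved in this way.

Section 2 contains the definition of an approximate Hessian and the one lemma we need. Section 3 proves the necessary conditions, and Section 4 obtains the sufficient conditions from the same lemma. Our Theorems 3.1, 3.2, 4.1 and 4.2 contain the theorems with the same numbers in [8]. Their proofs use nothing beyond elementary calculus and compactness.

## 2. Approximate Hessian matrices

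Throughout, "differentiable" means Fréchet differentiable, and $t_k\downarrow0$ means that $t_k>0$ and $t_k\to0$. For $w:\mathbb R\to\mathbb R$ we write
$$D^+w(s)=\limsup_{t\downarrow0}\frac{w(s+t)-w(s)}{t}.$$

**Definition 2.1** ([8]). Let $\varphi:\mathbb R^n\to\mathbb R$ be differentiable. A nonempty compact set $H(x)$ of $n\times n$ matrices is an *approximate Hessian* of $\varphi$ at $x$ if
$$\limsup_{t\downarrow0}\frac{\langle v,\nabla\varphi(x+tu)-\nabla\varphi(x)\rangle}{t}\le\max_{M\in H(x)}\langle Mv,u\rangle\qquad\text{for all }u,v\in\mathbb R^n.\tag{2.1}$$

Put $\psi(s)=\varphi(a+su)$, so that $\psi'(s)=\langle\nabla\varphi(a+su),u\rangle$. If $H(a+su)$ is an approximate Hessian at $a+su$, the cases $v=u$ and $v=-u$ of (2.1) read
$$D^+\psi'(s)\le\max_{M\in H(a+su)}\langle Mu,u\rangle,\tag{2.2}$$
$$D^+(-\psi')(s)\le-\min_{M\in H(a+su)}\langle Mu,u\rangle.\tag{2.3}$$

Here is the second-derivative test in the form we need.

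**Lemma 2.1.** *Let $\psi:\mathbb R\to\mathbb R$ be differentiable and let $s<t$. If $\psi'(s)=0$ and $\psi\ge\psi(s)$ on $[s,t]$, then $D^+\psi'(s)\ge0$.*

**Proof.** Otherwise $\psi'<0$ on some interval $(s,r)$ with $s<r\le t$. The ordinary mean-value theorem then gives $\psi(r)<\psi(s)$, a contradiction. ∎

## 3. Second-order necessary optimality conditions

Let $f,g_1,\dots,g_p,h_1,\dots,h_q$ be differentiable on $\mathbb R^n$. We study the problem
$$\text{(P)}\qquad\text{minimize } f(x)\ \text{ over }\ C=\{x: g_i(x)\le0,\ h_j(x)=0\text{ for all }i,j\}.$$
For given multipliers $\lambda^*\in\mathbb R^p$ and $\mu^*\in\mathbb R^q$, write
$$L(x)=f(x)+\sum_i\lambda_i^*g_i(x)+\sum_j\mu_j^*h_j(x),\qquad C(\lambda^*)=\Big\{x\in C:\sum_i\lambda_i^*g_i(x)=0\Big\}.$$
The *Kuhn–Tucker conditions* at $a\in C$ are
$$\lambda_i^*\ge0,\qquad\lambda_i^*g_i(a)=0\quad(i=1,\dots,p),\qquad\nabla L(a)=0.\tag{3.1}$$
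The first-order constraint qualification in [8, Theorem 3.1] serves only to provide such multipliers. The results below hold for any multipliers satisfying (3.1).

Under (3.1) we have $L\le f$ on $C$, with equality on $C(\lambda^*)$, and $a\in C(\lambda^*)$. So if $a$ is a local minimum of (P), then
$$L(x)\ge L(a)\quad\text{for all }x\in C(\lambda^*)\text{ near }a.\tag{3.2}$$

The cone of feasible directions and the Bouligand tangent cone to a set $S$ at $a$ are
$$F(S,a)=\{u:a+tu\in S\text{ for all small }t\ge0\},$$
$$B(S,a)=\{u:a+t_ku_k\in S\text{ for some }t_k\downarrow0,\ u_k\to u\}.$$

**Theorem 3.1.** *Let $a$ be a local minimum of (P) satisfying (3.1), and let $H(a)$ be an approximate Hessian of $L$ at $a$. Then for each $u\in F(C(\lambda^*),a)$ there is $M\in H(a)$ with $\langle Mu,u\rangle\ge0$.*

**Proof.** By (3.1) and (3.2), Lemma 2.1 applies to $\psi(s)=L(a+su)$ at $s=0$. Now use (2.2). ∎

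For tangent directions we use the regularity condition of [8, Definition 3.1].

**Definition 3.1.** An approximate Hessian map $H$ is *regular at $a$ with respect to* $K\subset\mathbb R^n$ if
$$\limsup_{k\to\infty}\langle M_ku_k,u_k\rangle\le\max_{M\in H(a)}\langle Mu,u\rangle\tag{3.3}$$
whenever $u\in K$, $u_k\to u$, $s_k\downarrow0$ and $M_k\in H(a+s_ku_k)$.

We come to the main theorem.

**Theorem 3.2.** *Let $a$ be a local minimum of (P) satisfying (3.1). Let $H(x)$ be an approximate Hessian of $L$ at each $x$ near $a$, and let $H$ be regular at $a$ with respect to $B(C(\lambda^*),a)$. Then*
$$\text{for each }u\in B(C(\lambda^*),a)\text{ there is }M\in H(a)\text{ with }\langle Mu,u\rangle\ge0.\tag{3.4}$$

**Proof.** Take $t_k\downarrow0$ and $u_k\to u$ with $a+t_ku_k\in C(\lambda^*)$, and put $\psi_k(s)=L(a+su_k)$. For large $k$, (3.2) gives $\psi_k(t_k)\ge\psi_k(0)$, so $\psi_k$ attains its minimum over $[0,t_k]$ at some $s_k<t_k$. We have $\psi_k'(s_k)=0$, by Fermat's rule if $s_k>0$ and by $\nabla L(a)=0$ if $s_k=0$. Lemma 2.1 and (2.2) now provide
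$$M_k\in H(a+s_ku_k)\quad\text{with}\quad\langle M_ku_k,u_k\rangle\ge0.$$
If $s_k>0$ for all large $k$, then (3.3) gives (3.4). Otherwise infinitely many $M_k$ lie in the compact set $H(a)$, and any cluster point of these is the required $M$. ∎

As in [8], upper semicontinuity may be assumed in place of regularity.

**Corollary 3.1.** *Let $a$ be a local minimum of (P) satisfying (3.1), and let $H(x)$ be an approximate Hessian of $L$ at each $x$ near $a$. If $H$ is upper semicontinuous at $a$, then (3.4) holds.*

**Proof.** For sequences as in Definition 3.1, upper semicontinuity gives $N_k\in H(a)$ with $\|M_k-N_k\|\to0$. Since $H(a)$ is bounded, $\langle M_ku_k,u_k\rangle=\langle N_ku,u\rangle+o(1)$. Hence (3.3) holds and Theorem 3.2 applies. ∎

For $C^{1,1}$ data, the generalized Hessian of [4] is an upper semicontinuous approximate Hessian map (see [4] and [8, Section 2]). The corollary thus recovers the necessary condition (3.4) for that Hessian.

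In [8], Theorem 3.2 also assumes that $H$ is locally bounded at $a$. That assumption could be removed from the proof given there as well. The following example shows that it excludes some problems covered by Theorem 3.2.

**Example 3.1.** Let $w:\mathbb R\to\mathbb R$ be the odd function that vanishes at $0$ and on $[\frac12,\infty)$ and satisfies
$$w(x)=\min\{x-2^{-k-1},\ k(2^{-k}-x)\}\quad\text{for }x\in[2^{-k-1},2^{-k}],\ k=1,2,\dots.$$
Then $w$ is continuous and $0\le w(x)/x\le1$ for $x\ne0$. So $f(x)=\int_0^xw(t)\,dt$ is $C^1$ and has an unconstrained minimum at $0$.

Let $H(0)=\{0,1\}$, and for $x\ne0$ let $H(x)$ consist of the two one-sided derivatives of $w$ at $x$. These sets satisfy (2.1). All their elements are at most $1$, and $1\in H(0)$, so $H$ is regular at $0$ with respect to $\mathbb R$.

On the other hand, at a point where $w'=-k$, inequality (2.1) with $u=1$ and $v=-1$ forces every approximate Hessian to contain a number at most $-k$. Hence no approximate Hessian map of $f$ is locally bounded at $0$.

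## 4. Second-order sufficient conditions

Let (3.1) hold at $a\in C$ and put $J=\{i:\lambda_i^*>0\}$. Following [8], let $Y$ be the set of unit vectors orthogonal to $\nabla g_i(a)$ for all $i\in J$ and to $\nabla h_j(a)$ for all $j$. For $\epsilon,\delta>0$, let $Z(\epsilon,\delta)$ be the set of unit vectors $u$ such that $\|u-y\|<\epsilon$ for some $y\in Y$ and $a+tu\in C$ for some $t\in(0,\delta)$.

**Theorem 4.1.** *Let $a\in C$ satisfy (3.1), let $\rho>0$, and let $H(x)$ be an approximate Hessian of $L$ at each $x$ with $\|x-a\|<\rho$. Suppose that, for some $\epsilon,\delta>0$,*
$$\langle Mu,u\rangle\ge0\quad\text{whenever }u\in Z(\epsilon,\delta),\ 0<s<\rho,\ M\in H(a+su).\tag{4.1}$$
*Then $a$ is a local minimum of (P).*

In [8] the inequality is required for $0<s<1$, which implies (4.1) for all small $\rho$.

**Proof.** We first show that
$$L(a+tu)\ge L(a)\quad\text{for }u\in Z(\epsilon,\delta),\ 0<t<\rho.\tag{4.2}$$
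Put $\psi(s)=L(a+su)$ and suppose that $\psi(t)<\psi(0)$. For small $\eta>0$, the function $\chi(s)=\psi(s)+\eta(s+s^2)$ has $\chi(t)<\chi(0)$ and $\chi'(0)=\eta>0$. Its maximum over $[0,t]$ is therefore attained at an interior point $s$. Applying Lemma 2.1 to $-\chi$, and then (2.3) and (4.1), we get the contradiction
$$0\le D^+(-\chi')(s)=D^+(-\psi')(s)-2\eta\le-2\eta.$$

The rest is the usual first-order argument, as in [8]. If $a$ is not a local minimum, there are feasible points $x_k=a+t_ku_k$ with $f(x_k)<f(a)$, $t_k\downarrow0$, $\|u_k\|=1$ and, after passing to a subsequence, $u_k\to y$. Differentiability at $a$ gives
$$\langle\nabla f(a),y\rangle\le0,\qquad\langle\nabla g_i(a),y\rangle\le0\ \ (i\in J),\qquad\langle\nabla h_j(a),y\rangle=0\ \ (\text{all }j).$$
Since $\langle\nabla L(a),y\rangle=0$, all these inequalities are equalities, so $y\in Y$. Thus $u_k\in Z(\epsilon,\delta)$ and $t_k<\rho$ for large $k$. By (4.2),
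$$f(x_k)\ge L(x_k)\ge L(a)=f(a),$$
a contradiction. ∎

**Theorem 4.2.** *Under the hypotheses of Theorem 4.1, suppose that $\langle Mu,u\rangle>0$ throughout (4.1). Then $a$ is a strict local minimum of (P).*

**Proof.** Suppose that equality holds in (4.2) for some $u$ and $t$, and put $\psi(s)=L(a+su)$. Then $\psi\ge\psi(0)=\psi(t)$ on $[0,t]$, so $\psi$ attains its maximum over $[0,t]$ at an interior point $s$. Lemma 2.1 applied to $-\psi$, together with (2.3), gives
$$0\le D^+(-\psi')(s)\le-\min_{M\in H(a+su)}\langle Mu,u\rangle<0.$$
Hence (4.2) is strict.

If $a$ is not a strict local minimum, choose $x_k$ as in the preceding proof, now with $f(x_k)\le f(a)$. The same argument gives $u_k\in Z(\epsilon,\delta)$ for large $k$. Then $f(x_k)\ge L(x_k)>L(a)=f(a)$, a contradiction. ∎
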